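\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Explicit additive codes achieve zero-error list-recovery capacity\\ for input lists of every size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
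A code $\cC\subseteq\F_q^n$ is (zero-error) list-recoverable from input lists of size $\ell$, with list size $L$, if no product of $n$ sets of size $\ell$ contains more than $L$ codewords. The capacity for this problem is $1-\log_q\ell$. Completely random codes approach it however large $\ell$ is. For linear codes, whose lists can be inflated by additive structure, the known proofs need the length $n$ to grow with $\ell$. This excludes the regime that matters for pseudorandomness, where $q=\poly(\ell)$ and $\ell$ is far larger than $n$.

We remove this restriction for additive ($\F_2$-linear) codes. For every $q=2^s$, every $2\le\ell\le q$ and every $n$, we construct the following in deterministic time $\poly(n,\log q)$.
\begin{itemize}
\item An additive code of rate at least $1-\log_q\ell$ with list size $L\le q^{O(n^{1-c})}$, where $c>0$ is an absolute constant. Thus length $\poly(1/\eps)$, independent of $q$ and $\ell$, suffices for $L\le q^{\eps n}$. At any rate exceeding capacity by more than $\eps$, no code has lists this small.
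\item For every $\eps\in(0,1/2]$, an additive code of rate at least $1-\log_q\ell-\eps$ whose list size and recovery time are at most $\ell^{\poly(1/\eps,\,\log(n\log q))}$.
\end{itemize}
To our knowledge, even the existence of such additive codes was open. The first statement is false for $\F_q$-linear codes.

The proof has two main steps. From the monotone expanders of (Bourgain, Yehudayoff, 2013) we obtain a code of constant length whose lists are slightly smaller than the trivial bound. We then amplify this small advantage all the way to capacity, by a polarization process that acts on a chain of nested codes.
\end{abstract}

\newpage
\section{Introduction}

A \emph{code} of length $n$ over $\F_q$ is a set $\cC\subseteq\F_q^n$, and its \emph{rate} is $R=\frac1n\log_q|\cC|$. In (zero-error) \emph{list-recovery}, a receiver learns a set $S_i\subseteq\F_q$ of candidates for each symbol of a codeword, and has to list all codewords that fit this information. The \emph{list size} of $\cC$ for input lists of size $\ell$ is
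\[
L(\cC,\ell)=\max_{|S_1|,\dots,|S_n|\le\ell}\ \bigl|\cC\cap(S_1\times\dots\times S_n)\bigr| .
\]
The goal is a high rate together with a small list size. The dividing line is the \emph{capacity}
\[
R^*=1-\log_q\ell .
\]
Choosing the $S_i$ at random shows that every code of rate $R$ has
\begin{equation}\label{eq:converse}
L(\cC,\ell)\ge q^{(R-R^*)n},
\end{equation}
while a completely random code of rate $R^*-\eps$ has list size $O(\ell/\eps)$.

\paragraph{Linear codes and additive structure.}
Throughout this paper $q=2^s$. A code is \emph{additive} if it is a linear space over $\F_2$. This class contains the $\F_q$-linear codes, and also folded Reed--Solomon codes in characteristic two.

Linearity helps the adversary, who can choose input lists that are nearly closed under addition. Guruswami, Li, Mosheiff, Resch, Silas and Wootters~\cite{GLM} used multiples of a subfield in this way. They showed that for $q=\ell^t$, a random linear code of rate $R^*-\eps$ has list size $\ell^{\Omega(1/\eps)}$. When $\ell$ is fixed and $n\to\infty$, the damage is limited to the list size: random linear codes still approach capacity, with lists of size $q^{O(\ell/\eps)}$~\cite{ZP}.

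\paragraph{Large input lists.}
One motivation given in~\cite{GLM} for studying list sizes is their meaning for expanders and extractors. In those applications $q$ is indeed polynomial in $\ell$, but $\ell$ is often exponential in a power of $n$, or larger still. The bound $q^{O(\ell/\eps)}$ is then vacuous. The difficulty is a basic one. The number of possible input lists is exponential in $\ell n$, whereas an additive code is described by $(n\log q)^2$ bits, so a union bound over the input lists cannot work. This leaves the following question.
\begin{quote}
\emph{When the input lists are much larger than the length, does additive structure cost rate, or can linear codes still reach the capacity $1-\log_q\ell$?}
\end{quote}
For a concrete instance, take $q=\ell^2$, fix $n$, and let $\ell\to\infty$. Setting $51\%$ of the symbols to zero gives rate $0.49$ and list size $\ell^{0.49n}$. We know of no earlier proof that some additive code of that rate has list size at most $\ell^{0.01n}$.

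\subsection{Contributions}

We show that additive codes reach capacity for all $\ell$, and that they can be constructed explicitly. Here is an informal summary. All results concern list-recovery without errors or erasures, and \emph{explicit} means that a generator matrix is computed in deterministic time $\poly(n,\log q)$.

\begin{enumerate}
\item[(1)] \textbf{Capacity at a length independent of $q$ and $\ell$.}
For all $q=2^s$, $\ell$ and $n$, we give an explicit additive code of rate at least $R^*$ with list size $q^{O(n^{1-c})}$, for an absolute constant $c>0$. So list size $q^{\eps n}$ is attained once $n\ge\poly(1/\eps)$. By~\eqref{eq:converse}, no code with this list size has rate above $R^*+\eps$.

The parity-check matrix of this code is a deterministic linear condenser. It maps $\poly(1/\eps)$ independent $s$-bit sources, each of min-entropy at least $\log\ell$, to at most $\log\ell$ bits per source, and the output has min-entropy at least $\log\ell-\eps s$ per source. See Theorem~\ref{thm:main} and Corollary~\ref{cor:sources}.

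\item[(2)] \textbf{Quasi-polynomial lists at every length.}
At rate $R^*-\eps$, we give explicit additive codes with list size $\ell^{\poly(1/\eps,\,\log(n\log q))}$, and an algorithm that finds the list within the same type of bound. The gap $\eps$ need not be constant, so the result is meaningful even for $\ell=q/2$, where $R^*=1/\log q$. In that case it gives linear dispersers whose degree is $1+\delta$ times their input length, for any constant $\delta>0$. They require entropy polynomial in the output length and in the logarithm of the input length. See Theorem~\ref{thm:long} and Corollary~\ref{cor:disperser}.

\item[(3)] \textbf{Linearity over the whole field is too much to ask in (1).}
For fixed $n$ and $\ell\to\infty$, every $\F_q$-linear code of rate $R$ has list size at least $\ell^{(1-o(1))Rn}$. This is a short application of a known idea from additive combinatorics; see Theorem~\ref{thm:lower}.
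\end{enumerate}

\subsection{Overview of techniques}

Write $\theta=\log_q\ell$, and call $\lambda=\frac1n\log_qL(\cC,\ell)$ the \emph{list exponent} of $\cC$. Setting symbols to zero gives the trivial value $\lambda=\theta R$. The ideal value is $\lambda=\max\{R-R^*,0\}$.

\paragraph{Beating the trivial bound.}
Consider the code whose codewords are
\[
(x,\ y,\ y+x,\ y+\psi_1x,\ \dots,\ y+\psi_dx),\qquad x,y\in\F_2^M,
\]
where each linear map $\psi_i$ moves some bits of $x$ to new positions without changing their order. As a warm-up, suppose that all input lists are subspaces. If the list size is close to $\ell^2$, then the lists are nearly equal to one subspace $U$, which is nearly invariant under every $\psi_i$. The set of leading positions of vectors in $U$ is then nearly invariant too. When the $\psi_i$ form an expander, this is impossible unless $U$ is almost trivial or almost everything. This is the argument of Dvir and Shpilka~\cite{DS} for dimension expanders.

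For an arbitrary input list $S$, we replace leading positions by the positions at which the prefix tree of $S$ splits evenly. These depend on the path through the tree. We therefore prove two inequalities for a single bit, and multiply them along paths. The outcome is list size $O(\ell^2\min\{\ell,2^M/\ell\}^{-c_1})$ for a small constant $c_1>0$. It is essential below that this saving persists when $\ell$ is very small and when $\ell$ is very close to $2^M$.

\paragraph{Amplification.}
Besides $\lambda$, keep track of $\mu=\lambda-(R-R^*)$, which is nonnegative by~\eqref{eq:converse}. We want a code for which both are small. Given nested codes $\cC^-\subset\cC^+$, take several codewords of $\cC^+$ and require their classes modulo $\cC^-$ to form a codeword of the code above, suitably padded. In the $(\lambda,\mu)$-plane, the bound for the new code is a point of the segment between the bounds for $\cC^-$ and $\cC^+$, moved toward the origin. Up to a small error, both coordinates drop by a constant times the smaller of the segment's width and height.

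We apply this operation to all consecutive pairs in a chain of codes whose bounds lie on a hyperbola $\lambda\mu=\zeta$. A segment of relative length $\gamma$ lies outside the hyperbola by an amount proportional to $\gamma^2$, while the gain is proportional to $\gamma$. For a small constant $\gamma$ the gain wins, and we obtain a new chain on the hyperbola $\lambda\mu=(1-\kappa)\zeta$, where $\kappa>0$ is a constant. Each round multiplies the length by a constant, so $O(\log(1/\eps))$ rounds give result (1).

\paragraph{Shrinking the lists.}
Folded Reed--Solomon codes of high rate can handle very large input lists, provided that $\log_q\ell$ is at most about $1/\log(n\log q)$. Result (1) supplies inner codes of polylogarithmic length that bring the lists down to this level with no loss of rate. Concatenating the two gives result (2).

\subsection{Related work}

The survey~\cite{RV} gives a broad account of list-recovery. We mention the work closest to ours.

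\paragraph{Random linear codes.}
The bound of Zyablov and Pinsker~\cite{ZP} has been improved in several regimes~\cite{RW,DMRR,LS,BCDZ}. These results fix $\ell$ and let $n$ grow. Hair and Sahai~\cite{HS} allow $\ell$ to be nearly exponential in $n$. They treat codes of fixed dimension over sufficiently large prime fields, so their rate tends to zero.

\paragraph{Explicit codes.}
Guruswami and Rudra~\cite{GR} showed that folded Reed--Solomon codes of rate close to $1$ are list-recoverable for every $\ell$, even from errors. The alphabet size is $\ell^{\Omega(\log n)}$, so this does not apply when $q=\poly(\ell)$. We use their argument in Section~\ref{sec:long}. The analyses that give these codes lists of size $\poly(\ell)$ need $\log q\ge\ell$; see~\cite{BCDZ}. The recent work~\cite{Exp} gives explicit codes with nearly optimal lists over alphabets polynomial in $\ell$. It concerns the large-alphabet limit of the capacity, in which $\log_q\ell$ is absorbed into the gap. The codes behind the expanders of~\cite{GUV,KalevT} have $L=O(\ell)$ for very large $\ell$, at vanishing rate.

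\paragraph{Condensers and dispersers.}
A code of constant length that beats the trivial bound is a \emph{somewhere-condenser}. Nonlinear ones were built from sum-product and incidence theorems in~\cite{BKSSW,Zuc}. Li and Zhong~\cite{LZ} built linear ones from dimension expanders, and analyzed them on general sources using the polynomial Freiman--Ruzsa theorem~\cite{GGMT}. Our starting code in Section~\ref{sec:weak} is of the same kind as theirs. What we add there is an elementary analysis that covers the whole range of $\ell$. These condensers are usually iterated by composition, which drives the rate to zero. The main new point of this paper is an iteration that ends at the optimal rate. For dispersers, nearly linear degree was obtained in~\cite{TZS}, and linear degree for sources of constant entropy rate in~\cite{Zuc}.

\paragraph{Polarization.}
Our operation on nested codes is a case of generalized concatenation~\cite{BZ}. Its repeated use is modelled on polar codes~\cite{Ari}, which approach the capacity of a memoryless channel at polynomial length~\cite{GX} and have universal variants~\cite{HU,SW}. Here the input lists are adversarial, and the bounds must be uniform in the alphabet. The idea of working on geometrically shrinking scales around one threshold comes from sorting and selection networks~\cite{AKS,Pip}.

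\subsection{Discussion and open problems}

Our results determine the achievable rate. They leave the following questions open.
\begin{itemize}
\item The exponent of $\ell$ in Theorem~\ref{thm:long} is polylogarithmic. Can it depend on $\eps$ alone, as it does in the lower bound of~\cite{GLM}?
\item We do not handle worst-case errors or erasures. Errors that are spread evenly over fixed blocks are covered, at the exact capacity, by Corollary~\ref{cor:blocks}. Can one allow input lists of unequal sizes, with only their product bounded?
\item We do not know whether a uniformly random additive code satisfies Theorem~\ref{thm:main}. Theorem~\ref{thm:lower} also leaves room for $\F_q$-linear codes of length $\poly(\log q)$.
\item The constant $c$ that we obtain is tiny. What is its best value?
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelims} fixes notation and states the theorem on monotone expanders. Section~\ref{sec:weak} constructs the starting code, and Section~\ref{sec:main} amplifies it to capacity. Section~\ref{sec:long} reduces the list size for long codes. Section~\ref{sec:lower} gives the lower bound for $\F_q$-linear codes.

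\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
Logarithms without a base are binary, and $[M]=\{1,\dots,M\}$. We identify $\F_{2^M}$ with $\F_2^M$ as a vector space. Dimensions are over $\F_2$ unless stated otherwise. We write $\cC^g$ for the $g$-fold Cartesian power of $\cC$. It has the same rate as $\cC$, and $L(\cC^g,\ell)=L(\cC,\ell)^g$.

We use two simple facts. First, every coset of an additive code has the same list size as the code, since the input lists may be translated. Second, input lists may be replaced by weights.

\begin{lemma}\label{lem:weights}
Let $\cC\subseteq\Sigma^n$, let $\ell\ge1$ be an integer, and let $w_1,\dots,w_n:\Sigma\to[0,1]$ satisfy $\sum_aw_i(a)\le\ell$ for each $i$. Then
$\sum_{c\in\cC}\prod_iw_i(c_i)\le L(\cC,\ell)$.
\end{lemma}
\begin{proof}
The left side is linear in each $w_i$. The vertices of the polytope $\{w\in[0,1]^\Sigma:\sum_aw(a)\le\ell\}$ are the indicators of sets of size at most $\ell$.
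\end{proof}

For $f:\F_2^M\to\mathbb R$, put $\hat f(\xi)=\sum_xf(x)(-1)^{\langle\xi,x\rangle}$ and $\|\hat f\|_r=(\E_\xi|\hat f(\xi)|^r)^{1/r}$, with $\xi$ uniform. If $|S|=\ell$, then Parseval's identity and the bound $|\hat{\mathbf 1}_S|\le\ell$ give
\begin{equation}\label{eq:norms}
\|\hat{\mathbf 1}_S\|_2=\ell^{1/2},\qquad\|\hat{\mathbf 1}_S\|_4\le\ell^{3/4}.
\end{equation}

\paragraph{Tools from \cite{BY}.}
A \emph{partial monotone map} on $[M]$ is a strictly increasing map $\psi$ from a subset of $[M]$ to $[M]$. For $A\subseteq[M]$, we write $\psi(A)$ for the image of the part of $A$ on which $\psi$ is defined.

\begin{theorem}[Bourgain and Yehudayoff~\cite{BY}]\label{thm:BY}
There are absolute constants $d_0,M_0$ and $\beta_0>0$ such that, for every $M\ge M_0$, one can construct in time $\poly(M)$ partial monotone maps $\psi_1,\dots,\psi_{d_0}$ on $[M]$ with
$|\bigcup_i\psi_i(A)|\ge(1+\beta_0)|A|$ for all $A\subseteq[M]$ of size at most $M/2$.
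\end{theorem}

Add the inverses of these maps to the family, and put $d=2d_0$ and $\beta=\beta_0/d_0$. Then
\begin{equation}\label{eq:expansion}
\text{for every }A\subseteq[M]\text{ there is }i\in[d]\text{ with }|\psi_i(A)\setminus A|\ge\beta\min\{|A|,M-|A|\}.
\end{equation}
For $|A|\le M/2$ this is immediate. For larger $A$, apply the first case to the complement $\bar A$, and note that $|\psi(\bar A)\setminus\bar A|=|\psi^{-1}(A)\setminus A|$.

A partial monotone map $\psi$ also defines a linear map $x\mapsto\psi x$ on $\F_2^M$. We set $(\psi x)_{\psi(t)}=x_t$ for $t$ in the domain of $\psi$, and set all other bits of $\psi x$ to zero.

\section{Beating the trivial bound at constant length}\label{sec:weak}

This section proves the following theorem.

\begin{theorem}\label{thm:weak}
There are absolute constants $C_1\ge1$ and $c_1\in(0,1)$ with the following property. For every $M\ge1$ there is an explicit additive code $\cW_M\subseteq(\F_2^M)^{d+3}$ of dimension $2M$ such that, for every integer $1\le\ell\le2^M$,
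\[
L(\cW_M,\ell)\le C_1\,\ell^2\,2^{-c_1\min\{\log\ell,\ M-\log\ell\}}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:weak}}

\begin{definition}[The starting code]
For $M\ge M_0$, let $\psi_1,\dots,\psi_d$ satisfy~\eqref{eq:expansion}. For $M<M_0$, let them all be the identity. Define
\[
\cW_M=\{(x,\ y,\ y+x,\ y+\psi_1x,\ \dots,\ y+\psi_dx):x,y\in\F_2^M\}.
\]
\end{definition}

\begin{definition}[Balanced positions]
Let $S\subseteq\F_2^M$ be nonempty and let $X$ be uniform on $S$. For $x\in S$ and $t\in[M]$, put
\[
p_{S,t}(x)=\Pr[X_t=x_t\mid X_1=x_1,\dots,X_{t-1}=x_{t-1}].
\]
The set of \emph{balanced positions} of $x$ is $B_S(x)=\{t:\frac14\le p_{S,t}(x)\le\frac34\}$.
\end{definition}

Note that $\prod_tp_{S,t}(x)=1/|S|$. Also, whether $t\in B_S(x)$ depends only on $x_1,\dots,x_{t-1}$. If $S$ is a subspace, then $B_S(x)$ is its set of leading positions, which has size $\log|S|$. The next two lemmas show that balanced positions behave like leading positions for all but a few solutions of a linear equation.

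\begin{lemma}[Balanced positions are transported]\label{lem:transport}
Let $S,T,U\subseteq\F_2^M$ have size $\ell$, and let $\psi$ be a partial monotone map. Then
\[
\sum_{\substack{x\in S,\ y\in T\\ y+\psi x\in U}}2^{|\psi(B_S(x))\setminus B_T(y)|/30}\le\ell^2.
\]
\end{lemma}

\begin{lemma}[Balanced positions measure size]\label{lem:count}
There is an absolute constant $\eta_0\in(0,1)$ such that, for all $S,T,U\subseteq\F_2^M$ of size $\ell$ and both $\eta\in\{\eta_0,-\eta_0\}$,
\[
\sum_{\substack{x\in S,\ y\in T\\ y+x\in U}}2^{\eta(|B_S(x)|-\log\ell)}\le\ell^2.
\]
\end{lemma}

The lemmas are proved in Sections~\ref{sec:transport} and~\ref{sec:count}. We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:weak}, assuming Lemmas~\ref{lem:transport} and~\ref{lem:count}]
Put $\Delta=\min\{\log\ell,M-\log\ell\}$. The bound $L(\cW_M,\ell)\le\ell^2$ always holds, and it handles $M<M_0$ if $C_1\ge2^{M_0}$. So assume $M\ge M_0$.

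Fix input lists $S,T,U_0,U_1,\dots,U_d$, which we may take to have size exactly $\ell$. Suppose that the codeword given by $(x,y)$ lies in their product, and write $A=B_S(x)$ and $B=B_T(y)$. We claim that at least one of the following holds:
\begin{enumerate}
\item[(a)] $\bigl||A|-\log\ell\bigr|\ge\Delta/2$;
\item[(b)] $|\psi_i(A)\setminus B|\ge\beta\Delta/4$ for some $i\in[d]$;
\item[(c)] $|B\setminus A|\ge\beta\Delta/4$.
\end{enumerate}
Indeed, if (a) fails then $\min\{|A|,M-|A|\}\ge\Delta/2$. By~\eqref{eq:expansion}, some $i$ has $|\psi_i(A)\setminus A|\ge\beta\Delta/2$. Since $\psi_i(A)\setminus A\subseteq(\psi_i(A)\setminus B)\cup(B\setminus A)$, either (b) or (c) holds.

By Lemma~\ref{lem:count} applied to $(S,T,U_0)$, at most $2\ell^22^{-\eta_0\Delta/2}$ of these codewords satisfy (a). By Lemma~\ref{lem:transport} applied to $(S,T,U_i)$ and $\psi_i$, at most $d\ell^22^{-\beta\Delta/120}$ satisfy (b). By the same lemma applied to $(T,S,U_0)$ and the identity map, at most $\ell^22^{-\beta\Delta/120}$ satisfy (c). The theorem follows with $c_1=\min\{\eta_0/2,\beta/120\}$ and $C_1=\max\{d+3,2^{M_0}\}$.
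\end{proof}

\subsection{Proof of Lemma~\ref{lem:transport}}\label{sec:transport}

\begin{proof}
Write $z=y+\psi x$. Let the domain of $\psi$ be $t_1<\dots<t_r$, and put $u_i=\psi(t_i)$. Set $t_0=u_0=0$ and $t_{r+1}=u_{r+1}=M+1$. We reveal the bits of $x,y,z$ in steps, and give each step a weight. For $i=1,\dots,r+1$ in turn:
\begin{enumerate}
\item For each $t$ with $t_{i-1}<t<t_i$, in increasing order, reveal $x_t$. The weight is $p_{S,t}(x)$.
\item For each $u$ with $u_{i-1}<u<u_i$, in increasing order, reveal $y_u$ and $z_u=y_u$. The weight is $\sqrt{p_{T,u}(y)\,p_{U,u}(z)}$.
\item If $i\le r$, let $t=t_i$ and $u=u_i$, and reveal $x_t$, $y_u$ and $z_u=y_u+x_t$. The weight is $p_{S,t}(x)\sqrt{p_{T,u}(y)\,p_{U,u}(z)}$, multiplied by $2^{1/30}$ if $t\in B_S(x)$ and $u\notin B_T(y)$.
\end{enumerate}
Because $\psi$ is increasing, each of $x,y,z$ is revealed from left to right. So the weight of a step depends only on the bits revealed up to and including it. We discard a history as soon as one of the three prefixes has no extension in its set. The product of the weights along a complete history is
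\[
\ell^{-2}\,2^{|\psi(B_S(x))\setminus B_T(y)|/30}.
\]
It therefore suffices to show that, after any history, the weights of the possible outcomes of the next step sum to at most $1$.

For a step of the first kind the sum is $1$. For a step of the second kind it is at most $1$, by Cauchy--Schwarz. For a step of the third kind, let $a,b,e$ be the conditional distributions on $\F_2$ of the next bit in $S,T,U$, respectively. Without the extra factor, the sum is
\begin{align*}
\sum_{k\in\F_2}\sqrt{e_k}\,\Bigl(a_0\sqrt{b_k}+a_1\sqrt{b_{k+1}}\Bigr)
&\le\Bigl(a_0^2+a_1^2+4a_0a_1\sqrt{b_0b_1}\Bigr)^{1/2}\\
&=\Bigl(1-2a_0a_1\bigl(1-2\sqrt{b_0b_1}\bigr)\Bigr)^{1/2},
\end{align*}
again by Cauchy--Schwarz. This is at most $1$. Whether the extra factor is present is decided by the earlier bits. If it is present, then $a_0a_1\ge3/16$ and $1-2\sqrt{b_0b_1}>1-\sqrt3/2>1/8$. The last expression is then at most $(61/64)^{1/2}<2^{-1/30}$, as required.
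\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}\label{sec:count}

We bound a weighted additive energy by induction on the number of bits, in the manner of Kane and Tao~\cite{KaneT}. The induction rests on an inequality in one variable. For $p\in[0,1]$, let $\tau(p)=1$ if $\frac14\le p\le\frac34$, and let $\tau(p)=0$ otherwise. Define
\[
G(p,\eta)=2^{4\eta\tau(p)}\Bigl(p^{3+4\eta}+6\bigl(p(1-p)\bigr)^{3/2+2\eta}+(1-p)^{3+4\eta}\Bigr).
\]

\begin{lemma}\label{lem:onebit}
There is $\eta_0\in(0,1/8]$ such that $G(p,\eta)\le1$ for all $p\in[0,1]$ and $|\eta|\le\eta_0$.
\end{lemma}
\begin{proof}
By symmetry, assume $p\le1/2$. Since $G(0,\eta)=1$, assume also $p>0$. With $u=p(1-p)$,
\[
G(p,0)=1-3u(1-2\sqrt u).
\]
In what follows $|\eta|\le1/8$, and the implied constants are absolute.

Suppose that $p<1/4$. Then $u\ge3p/4$ and $1-2\sqrt u\ge1/8$, so $G(p,0)\le1-p/4$. Moreover
\[
|\partial_\eta G(p,\eta)|\le4p^{5/2}|\ln p|+12u^{5/4}|\ln u|+4|\ln(1-p)|=O(p).
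\]
Hence $G(p,\eta)\le1-p/4+O(|\eta|p)$.

Suppose that $p\ge1/4$. Then $3u\ge9/16$ and $1-2\sqrt u\ge(1-4u)/2=2(p-\frac12)^2$, so $G(p,0)\le1-(p-\frac12)^2$. On the compact rectangle $[\frac14,\frac34]\times[-\frac18,\frac18]$, the function $G$ is smooth and invariant under $p\mapsto1-p$. It also satisfies $G(\frac12,\eta)=1$ for all $\eta$. So both $\partial_\eta G$ and $\partial_p\partial_\eta G$ vanish at $p=\frac12$, and Taylor's theorem gives $|\partial_\eta G(p,\eta)|=O((p-\frac12)^2)$. Hence $G(p,\eta)\le1-(1-O(|\eta|))(p-\frac12)^2$.

In both cases $G(p,\eta)\le1$ once $|\eta|$ is below an absolute constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix $\eta=\pm\eta_0$. For a nonempty set $S\subseteq\F_2^M$, let $f_S$ vanish outside $S$, and for $x\in S$ put
\[
f_S(x)=\prod_{t=1}^Mp_{S,t}(x)^{3/4+\eta}\,2^{\eta\tau(p_{S,t}(x))}
=|S|^{-3/4}\,2^{\eta(|B_S(x)|-\log|S|)}.
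\]
We claim that $\|\hat f_S\|_4\le1$. For $M=0$ the function is the constant $1$ on a single point. For $M\ge1$ and $k\in\F_2$, let $S_k=\{x':(k,x')\in S\}$ and $p_k=|S_k|/|S|$. The restriction $f_k=f_S(k,\cdot)$ equals $p_k^{3/4+\eta}2^{\eta\tau(p_0)}f_{S_k}$, or is zero if $S_k$ is empty. By induction, $\|\hat f_k\|_4\le p_k^{3/4+\eta}2^{\eta\tau(p_0)}$. Since $\hat f_S(\xi_1,\xi')=\hat f_0(\xi')+(-1)^{\xi_1}\hat f_1(\xi')$, Cauchy--Schwarz and Lemma~\ref{lem:onebit} give
\[
\|\hat f_S\|_4^4=\E\bigl[\hat f_0^4+6\hat f_0^2\hat f_1^2+\hat f_1^4\bigr]
\le\|\hat f_0\|_4^4+6\|\hat f_0\|_4^2\|\hat f_1\|_4^2+\|\hat f_1\|_4^4\le G(p_0,\eta)\le1.
\]
This proves the claim. By H\"older's inequality and~\eqref{eq:norms},
\[
\sum_{x,y}f_S(x)\mathbf 1_T(y)\mathbf 1_U(x+y)=\E_\xi\bigl[\hat f_S\,\hat{\mathbf 1}_T\,\hat{\mathbf 1}_U\bigr]
\le\|\hat f_S\|_4\,\|\hat{\mathbf 1}_T\|_4\,\|\hat{\mathbf 1}_U\|_2\le\ell^{5/4}.
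\]
Multiplying by $\ell^{3/4}$ gives the lemma.
\end{proof}

\section{List-recovery at capacity}\label{sec:main}

We now come to the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $C\ge1$ and $c\in(0,1)$ such that the following holds. For every $q=2^s$, every integer $1\le\ell\le q$ and every $n\ge1$, there is an additive code $\cC\subseteq\F_q^n$ of rate at least $1-\log_q\ell$ with
\[
L(\cC,\ell)\le q^{Cn^{1-c}}.
\]
A generator matrix of $\cC$ can be computed in deterministic time $\poly(n,s)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

We first define the operation on nested codes and bound its list size. Then we define the chains that we maintain, and state the lemma that improves a chain.

\begin{definition}[Combining nested codes]\label{def:combine}
Let $\cC^-\subsetneq\cC^+\subseteq\F_q^n$ be additive codes, and put $M=\dim\cC^+-\dim\cC^-$. Fix a linear surjection $\pi:\cC^+\to\F_2^M$ with kernel $\cC^-$. For an additive code $\cW\subseteq(\F_2^M)^g$, define
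\[
[\cC^-,\cC^+]_{\cW}=\bigl\{(x_1,\dots,x_g)\in(\cC^+)^g:(\pi x_1,\dots,\pi x_g)\in\cW\bigr\}\subseteq\F_q^{gn}.
\]
\end{definition}

This is an additive code of dimension $g\dim\cC^-+\dim\cW$. It contains $(\cC^-)^g$ and is contained in $(\cC^+)^g$.

\begin{proposition}\label{prop:combine}
Suppose that $L(\cC^-,\ell)\le L^-$ and $L(\cC^+,\ell)\le L^+$ for real numbers $L^-,L^+$. Then
\[
L\bigl([\cC^-,\cC^+]_{\cW},\ell\bigr)\le(L^-)^g\cdot L\bigl(\cW,\ceil{L^+/L^-}\bigr).
\]
\end{proposition}
\begin{proof}
Fix input lists for all $gn$ coordinates. For $v\in[g]$ and $a\in\F_2^M$, let $N_v(a)$ count the words $x\in\cC^+$ that have $\pi x=a$ and fit the input lists of the $v$-th block. These words lie in one coset of $\cC^-$, so $N_v(a)\le L^-$. Also $\sum_aN_v(a)\le L^+$. The number of codewords that fit all the lists is $\sum_{(a_1,\dots,a_g)\in\cW}\prod_vN_v(a_v)$. Now apply Lemma~\ref{lem:weights} to the weights $N_v/L^-$.
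\end{proof}

We use three versions of the starting code. Put $g=6(d+3)$. For $\alpha\in\{\frac13,\frac12,\frac23\}$, obtain $\cW_M^\alpha\subseteq(\F_2^M)^g$ from $\cW_M$ by appending $\alpha g-2$ unconstrained coordinates and then padding with zero coordinates to length $g$. This code has rate $\alpha$, and its list size is at most $\ell^{\alpha g-2}L(\cW_M,\ell)$. For real $\Lambda\in[0,M]$ we have $\Lambda\le\log\ceil{2^\Lambda}\le\min\{\Lambda+1,M\}$. So Theorem~\ref{thm:weak} gives
\begin{equation}\label{eq:weak}
\frac1g\log L\bigl(\cW_M^\alpha,\ceil{2^\Lambda}\bigr)\le\alpha\Lambda-c_2\min\{\Lambda,M-\Lambda\}+C_2,
\end{equation}
where $c_2$ is a fixed rational number in $(0,c_1/g]$ and $C_2=2+\log C_1$. This is all that we need from Section~\ref{sec:weak}. Fix the absolute constants
\[
\gamma=\frac{c_2}{16},\qquad\kappa=\frac{c_2\gamma}{96}.
\]

From now on, fix $q$, $\ell$ and a rational number $\theta$ with $\log_q\ell\le\theta\le1$, and put $R_0=1-\theta$. For $0<\zeta\le1$ and $R\in[0,1]$, define
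\[
\sigma_\zeta(R)=\sqrt{(R-R_0)^2+4\zeta},\qquad
\lambda_\zeta(R)=\frac{R-R_0+\sigma_\zeta(R)}2 .
\]
Thus $\lambda_\zeta(R)$ is the larger root of $\lambda(\lambda-(R-R_0))=\zeta$, which is the hyperbola from the overview. It increases with $\zeta$, and it is at least $\max\{R-R_0,0\}$. The function $\sigma_\zeta$ is $1$-Lipschitz and is at most $\sqrt5$.

\begin{definition}[Good codes]
An additive code $\cC\subseteq\F_q^n$ of rate $R$ is \emph{$\zeta$-good} if $L(\cC,\ell)\le q^{n\lambda_\zeta(R)}$.
\end{definition}

Cartesian powers of $\zeta$-good codes are $\zeta$-good. The codes $\{0\}$ and $\F_q^n$ are $\zeta$-good for every $\zeta$.

\begin{definition}[Good chains]
Call a closed dyadic interval $I\subseteq[0,1]$ \emph{$\zeta$-short} if $|I|\le\gamma\min_{R\in I}\sigma_\zeta(R)$. Let $\cP_\zeta$ be the subdivision of $[0,1]$ into maximal $\zeta$-short dyadic intervals, and let $0=a_0<\dots<a_J=1$ be its endpoints. A \emph{$\zeta$-chain of length $n$} is a sequence $\cC_0\subset\dots\subset\cC_J$ of $\zeta$-good codes in $\F_q^n$ in which $\cC_j$ has rate $a_j$.
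\end{definition}

\begin{lemma}[Improving a chain]\label{lem:round}
Let $0<\zeta\le1$ and $n\zeta\ge2C_2/\kappa$. From a $\zeta$-chain of length $n$, one can compute in polynomial time a $(1-\kappa)\zeta$-chain of length $g^2n$.
\end{lemma}

We postpone the proof to Section~\ref{sec:round}, and show first that the lemma implies the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Lemma~\ref{lem:round}]
Take $\theta=\ceil{n\log_q\ell}/n$. Let $n_0$ be the smallest power of two that is at least $\max\{1/\gamma,2C_2/\kappa\}$. If $n<n_0^2$, the code $\F_q^n$ satisfies the theorem for large enough $C$. So assume $n\ge n_0^2$.

We start with a $1$-chain of length $n_0$. Since $\sigma_1\ge2$, every dyadic interval of length $1/n_0$ is $1$-short. So each endpoint $R$ of $\cP_1$ is a multiple of $1/n_0$. Assign to it the code of all words supported on the first $Rn_0$ coordinates. These codes are nested, and have list size at most $q^{\theta Rn_0}$. They are $1$-good, because
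\[
\theta R\,\bigl(\theta R-(R-R_0)\bigr)=\theta R(1-\theta)(1-R)\le1
\]
implies $\theta R\le\lambda_1(R)$.

Put $\zeta_i=(1-\kappa)^i$ and $n_i=g^{2i}n_0$. The product $n_i\zeta_i$ increases with $i$, so Lemma~\ref{lem:round} yields a $\zeta_i$-chain of length $n_i$ for every $i$. Take the largest $i$ with $n_i\le\sqrt n$, and write $\zeta=\zeta_i$. Then $\sqrt\zeta=O(n^{-c})$, where
\[
c=\frac{\log(1/(1-\kappa))}{8\log g}<\frac12 .
\]
Let $R$ be the smallest endpoint of $\cP_\zeta$ with $R\ge R_0$. Then $R-R_0\le\gamma\sigma_\zeta(R_0)\le\sqrt\zeta$, and so
\[
\lambda_\zeta(R)\le R-R_0+\sqrt\zeta\le2\sqrt\zeta .
\]
Take the $\floor{n/n_i}$-th power of the code of rate $R$ in the chain, and append unconstrained coordinates to reach length $n$. The result has rate at least $R_0\ge1-\log_q\ell-1/n$, and list size at most $q^{2n\sqrt\zeta+\sqrt n}$. Adding at most $s$ further generators raises the rate to at least $1-\log_q\ell$. The enlarged code is a union of at most $q$ cosets of the previous one, so its list size is at most
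\[
q^{2n\sqrt\zeta+\sqrt n+1}=q^{O(n^{1-c})}.
\]
The construction has $O(\log n)$ rounds. Each chain has at most $sn+1$ codes, since their dimensions are distinct, and each code is given by a binary matrix with at most $sn$ rows and columns. So the total time is $\poly(n,s)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}\label{sec:round}

Write $\zeta'=(1-\kappa)\zeta$. We begin with the effect of one combination.

\begin{lemma}\label{lem:step}
Let $0<\zeta\le1$ and $n\zeta\ge2C_2/\kappa$. Let $\cC^-\subset\cC^+\subseteq\F_q^n$ be $\zeta$-good codes of rates $a<b$. Let $\alpha\in\{\frac13,\frac12,\frac23\}$ and $R=(1-\alpha)a+\alpha b$, and suppose that
\[
\tfrac13\gamma\,\sigma_\zeta(R)\le b-a\le\gamma\,\sigma_\zeta(R).
\]
Then, with $M=sn(b-a)$, the code $\cC=[\cC^-,\cC^+]_{\cW_M^\alpha}$ has rate $R$ and is $\zeta'$-good.
\end{lemma}
\begin{proof}
The rate follows from the dimension formula after Definition~\ref{def:combine}. Abbreviate $\lambda=\lambda_\zeta$ and $\sigma=\sigma_\zeta(R)$. Differentiating in the rate gives
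\[
0<\lambda'<1,\qquad\lambda'(1-\lambda')=\frac{\zeta}{\sigma_\zeta^2},\qquad\lambda''=\frac{2\zeta}{\sigma_\zeta^3}.
\]
On $[a,b]$ we have $\sigma/2\le\sigma_\zeta\le2\sigma$, since $\sigma_\zeta$ is $1$-Lipschitz and $b-a\le\sigma/2$. Hence, on this interval,
\begin{equation}\label{eq:derivs}
\min\{\lambda',1-\lambda'\}\ge\frac{\zeta}{4\sigma^2},\qquad\lambda''\le\frac{16\zeta}{\sigma^3}.
\end{equation}

Apply Proposition~\ref{prop:combine} with $L^-=q^{n\lambda(a)}$ and $L^+=q^{n\lambda(b)}$. Then $L^+/L^-=2^\Lambda$, where $\Lambda=sn(\lambda(b)-\lambda(a))$. By the first inequality in~\eqref{eq:derivs}, both $\Lambda$ and $M-\Lambda$ are at least $sn(b-a)\zeta/(4\sigma^2)$. So~\eqref{eq:weak} gives
\[
\frac{\log_qL(\cC,\ell)}{gn}\le(1-\alpha)\lambda(a)+\alpha\lambda(b)-\frac{c_2(b-a)\zeta}{4\sigma^2}+\frac{C_2}{sn}.
\]
The second inequality in~\eqref{eq:derivs} bounds the height of the chord above the curve:
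\[
(1-\alpha)\lambda(a)+\alpha\lambda(b)-\lambda(R)\le\frac{(b-a)^2}8\cdot\frac{16\zeta}{\sigma^3}
\le\frac{2\gamma(b-a)\zeta}{\sigma^2}=\frac{c_2(b-a)\zeta}{8\sigma^2}.
\]
The hypotheses $b-a\ge\gamma\sigma/3$ and $n\zeta\ge2C_2/\kappa$, together with $\sigma\le4$, give
\[
\frac{c_2(b-a)\zeta}{8\sigma^2}\ge\frac{c_2\gamma\zeta}{24\sigma}=\frac{4\kappa\zeta}\sigma,
\qquad\frac{C_2}{sn}\le\frac{\kappa\zeta}2\le\frac{2\kappa\zeta}\sigma .
\]
Combining these bounds,
\[
\frac{\log_qL(\cC,\ell)}{gn}\le\lambda_\zeta(R)-\frac{2\kappa\zeta}\sigma .
\]
The right side is at most $\lambda_{\zeta'}(R)$, because
\[
\lambda_\zeta(R)-\lambda_{\zeta'}(R)=\frac{2(\zeta-\zeta')}{\sigma_\zeta(R)+\sigma_{\zeta'}(R)}\le\frac{2\kappa\zeta}\sigma .\qedhere
\]
\end{proof}

Next we check that the subdivisions have the spacing that Lemma~\ref{lem:step} requires.

\begin{lemma}\label{lem:grid}
Let $0<\zeta\le1$.
\begin{enumerate}
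\item[(i)] If $I\in\cP_\zeta$ and $R\in I$, then $\frac13\gamma\sigma_\zeta(R)\le|I|\le\gamma\sigma_\zeta(R)$.
\item[(ii)] The lengths of two adjacent intervals of $\cP_\zeta$ have ratio $\frac12$, $1$ or $2$.
\item[(iii)] Every endpoint of $\cP_{\zeta'}$ is an endpoint or the midpoint of an interval of $\cP_\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The upper bound in (i) is the definition. The interval $[0,1]$ is not $\zeta$-short, so $I$ has a dyadic parent, and this parent is not $\zeta$-short. By the Lipschitz property, $2|I|>\gamma(\sigma_\zeta(R)-2|I|)$. Since $\gamma\le1/2$, this gives the lower bound.

For (ii), apply (i) at the common endpoint. The ratio is a power of two that lies in $[\frac13,3]$.

For (iii), note that $\sigma_\zeta/2\le\sigma_{\zeta'}\le\sigma_\zeta$. So every $\zeta'$-short interval is $\zeta$-short, and both halves of a $\zeta$-short interval are $\zeta'$-short. Hence every interval of $\cP_{\zeta'}$ is an interval of $\cP_\zeta$ or half of one.
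\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\cC_0\subset\dots\subset\cC_J$ be the given chain. Write $I_j=[a_{j-1},a_j]$, and let $m_j$ be the midpoint of $I_j$.

For $1\le j\le J$, apply Lemma~\ref{lem:step} to $\cC_{j-1}\subset\cC_j$ with $\alpha=\frac12$. The spacing hypothesis holds by Lemma~\ref{lem:grid}(i). We obtain a $\zeta'$-good code $\cD_j$ of length $gn$ and rate $m_j$. These codes are nested, since $\cD_j\subseteq\cC_j^g\subseteq\cD_{j+1}$, and they are in particular $\zeta$-good.

For $1\le j<J$, apply Lemma~\ref{lem:step} to $\cD_j\subset\cD_{j+1}$ with $\alpha=|I_j|/(|I_j|+|I_{j+1}|)$. This value lies in $\{\frac13,\frac12,\frac23\}$ by Lemma~\ref{lem:grid}(ii), and it gives $R=a_j$. The spacing hypothesis holds because $m_{j+1}-m_j=(|I_j|+|I_{j+1}|)/2$ and both intervals contain $a_j$. We obtain a $\zeta'$-good code $\cC_j'$ of length $g^2n$ and rate $a_j$. Altogether we have nested $\zeta'$-good codes
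\[
\{0\}\subset\cD_1^g\subset\cC_1'\subset\cD_2^g\subset\dots\subset\cC_{J-1}'\subset\cD_J^g\subset\F_q^{g^2n},
\]
whose rates are all the endpoints and midpoints of $\cP_\zeta$. By Lemma~\ref{lem:grid}(iii), a subsequence of them is a $\zeta'$-chain.

The codes are computed by Gaussian elimination and Theorem~\ref{thm:BY}. For rational $\zeta$, deciding whether an interval is short is, after squaring, a comparison of rational numbers.
\end{proof}

\subsection{Two consequences}

\begin{corollary}[Condensing independent sources]\label{cor:sources}
For all $s$, $n$ and every integer $1\le\ell\le2^s$, there is an explicit linear map $H:(\F_2^s)^n\to\F_2^m$ with $m\le n\log\ell$ and the following property. If $X_1,\dots,X_n\in\F_2^s$ are independent and each has min-entropy at least $\log\ell$, then $H(X_1,\dots,X_n)$ has min-entropy at least $n\log\ell-Csn^{1-c}$.
\end{corollary}
\begin{proof}
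Let $H$ be a surjection whose kernel is the code $\cC$ of Theorem~\ref{thm:main}. Each fiber of $H$ is a coset of $\cC$. By Lemma~\ref{lem:weights} with $w_i(a)=\ell\Pr[X_i=a]$, it has probability at most $\ell^{-n}L(\cC,\ell)$.
\end{proof}

\begin{corollary}[Evenly spread errors]\label{cor:blocks}
Let $p\in(0,\frac12)$, and let $h_2$ be the binary entropy function. For all $s$ and $n$ there is an explicit binary linear code of length $sn$ and rate at least $1-h_2(p)$ with the following property. For every received word, at most $2^{Csn^{1-c}}$ codewords differ from it in at most $ps$ positions within each of the $n$ consecutive blocks of length $s$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\ell\le2^{h_2(p)s}$ equal to the size of a Hamming ball of radius $ps$ in $\F_2^s$.
\end{proof}

\section{Smaller lists for long codes}\label{sec:long}

This section proves the following theorem.

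\begin{theorem}\label{thm:long}
There is an absolute constant $C'$ such that the following holds. Let $q=2^s$, let $2\le\ell\le q$ and $n\ge1$ be integers, and let $0<\eps\le\frac12$. There is an additive code $\cC\subseteq\F_q^n$ of rate at least $1-\log_q\ell-\eps$ with
\[
L(\cC,\ell)\le\ell^{E},\qquad E=\Bigl(\frac{\log(2sn)}\eps\Bigr)^{C'}.
\]
A generator matrix can be computed in deterministic time $\poly(n,s)$. Given input lists of size at most $\ell$, the codewords that fit them can be found in deterministic time $\ell^{O(E)}$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:long}}

Let $Q$ be a power of two and let $\omega$ generate $\F_Q^*$. Let $m,r,K$ be positive integers with $K\le mr<Q$. The \emph{folded Reed--Solomon code} with these parameters has length $r$ and alphabet $\F_Q^m$. It encodes a polynomial $f\in\F_Q[X]$ of degree less than $K$ by the symbols
\[
\bigl(f(\omega^{vm}),f(\omega^{vm+1}),\dots,f(\omega^{vm+m-1})\bigr),\qquad 0\le v<r.
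\]
The next lemma is due to Guruswami and Rudra~\cite{GR}. Since none of our parameters is constant, we include its proof in Section~\ref{sec:frs}.

\begin{lemma}\label{lem:frs}
Let $1\le h\le m$ be an integer, let $L_0\ge1$, and put $t=(m-h+1)r$. Suppose that $(t/K)^h\ge3L_0$ and $h(h+1)t\le Q$. Then at most $Q^h$ codewords of the folded Reed--Solomon code fit any given input lists of size at most $L_0$, and they can be found in deterministic time $Q^{O(h)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:long}, assuming Lemma~\ref{lem:frs}]
We may assume that $1/\eps$ is an integer. We may also assume $R^*>\eps$, since otherwise the code $\{0\}$ will do. Put $N=sn$ and
\[
\delta=\frac\eps4,\qquad b=\ceil{\log(2N^3)},\qquad Q=2^b,\qquad\eta=\frac{\delta^2}{4b},\qquad n_{\rm in}=\ceil{C/\eta}^{\ceil{1/c}},
\]
with $C,c$ from Theorem~\ref{thm:main}. Then $1/\eta\le n_{\rm in}\le(\log(2N)/\eps)^{O(1)}$. If $n<n_{\rm in}/\delta$, the code $\F_q^n$ has list size $\ell^n$ and satisfies the theorem. So assume $n\ge n_{\rm in}/\delta$. In particular $b\le\delta N$.

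Let $\cC_{\rm in}\subseteq\F_q^{n_{\rm in}}$ be given by Theorem~\ref{thm:main}. Its dimension is some $k\ge R^*sn_{\rm in}$, and its list size is at most
\[
L_0=\min\{q^{\eta n_{\rm in}},\ \ell^{n_{\rm in}}\}.
\]
For the outer code, take
\[
m=\floor{k/b},\quad r=\floor{n/n_{\rm in}},\quad h=\ceil{(\log L_0+2)/\delta},\quad t=(m-h+1)r,\quad K=\floor{t/(1+\delta)}.
\]
Since $\log L_0\ge1$, we have $h\le4\log L_0/\delta$. The two bounds on $L_0$ then give
\begin{equation}\label{eq:h}
hb\le\delta sn_{\rm in}\qquad\text{and}\qquad hb\le\frac{4bn_{\rm in}}\delta\log\ell .
\end{equation}
The first implies $h\le m$ and $(m-h+1)b\ge k-hb\ge(R^*-\delta)sn_{\rm in}$. As $rn_{\rm in}\ge(1-\delta)n$, we get
\begin{equation}\label{eq:rate}
Kb\ge(1-\delta)tb-b\ge\bigl((1-\delta)^2(R^*-\delta)-\delta\bigr)N\ge(R^*-\eps)N>0 .
\end{equation}
The hypotheses of Lemma~\ref{lem:frs} hold. Indeed, $K\le mr\le N<Q$ and $h(h+1)t\le2N^3\le Q$, while
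\[
(t/K)^h\ge(1+\delta)^h\ge2^{\delta h}\ge4L_0 .
\]

Since $mb\le k$, there is an $\F_2$-linear injection from $\F_Q^m$ into $\cC_{\rm in}$. Apply it to each symbol of the folded Reed--Solomon code, and pad with zeros to length $n$. The resulting code $\cC$ is additive. Its dimension is $Kb$, so its rate is at least $R^*-\eps$ by~\eqref{eq:rate}. It can be constructed in time $\poly(N)$, because $Q=\poly(N)$.

Given input lists of size $\ell$, each inner block is fitted by at most $L_0$ outer symbols. They can be found by trying all $\ell^{n_{\rm in}}$ words that fit the lists of the block. By Lemma~\ref{lem:frs} and the second inequality in~\eqref{eq:h},
\[
L(\cC,\ell)\le Q^h\le\ell^{4bn_{\rm in}/\delta}.
\]
This is at most $\ell^E$ for a large enough $C'$. The running time is $\ell^{n_{\rm in}}\poly(N)+Q^{O(h)}\le\ell^{O(E)}$.
\end{proof}

\begin{corollary}[Dispersers of nearly optimal degree]\label{cor:disperser}
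Let $k,s\ge2$ and $0<\delta\le\frac12$, and put $n=\ceil{k/(1-\delta)}$. There are explicit linear maps $A_1,\dots,A_n:\F_2^k\to\F_2^s$ and a number $e\le(s\log(2k)/\delta)^{O(1)}$ such that every $X\subseteq\F_2^k$ with $|X|>2^e$ has $|A_i(X)|>2^{s-1}$ for some $i$. Any $n$ maps with this property, linear or not, satisfy $n\ge k-e$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:long} with $\ell=2^{s-1}$ and $\eps=\delta/s$. The code has rate at least $(1-\delta)/s$, so its dimension is at least $k$. Let the $A_i$ be the coordinates of a linear injection from $\F_2^k$ into it, and let $e=sE$. For the last statement, choose independent random sets $S_i$ of size $2^{s-1}$. On average, $2^{k-n}$ points $x$ have $A_i(x)\in S_i$ for all $i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:frs}}\label{sec:frs}

\begin{proof}
Each candidate $(y_0,\dots,y_{m-1})$ for the $v$-th symbol gives the points
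\[
(\omega^{vm+j},y_j,\dots,y_{j+h-1})\in\F_Q^{h+1},\qquad0\le j\le m-h .
\]
There are at most $tL_0$ such points in all. Put $\nu=h(h+1)$. We look for a nonzero polynomial $P(X,Y_1,\dots,Y_h)$ that vanishes with multiplicity $\nu$ at each point, and whose monomials $X^aY_1^{e_1}\cdots Y_h^{e_h}$ satisfy $a+K\sum_ie_i<\nu t$. The number of linear conditions is at most
\[
tL_0\binom{\nu+h}{h+1}\le tL_0\,\frac{(\nu+h)^{h+1}}{(h+1)!}<3tL_0\,\frac{\nu^{h+1}}{(h+1)!}\le\frac{(\nu t)^{h+1}}{(h+1)!\,K^h}.
\]
The last expression is the volume of the simplex $\{(a,e)\in\mathbb R_{\ge0}^{h+1}:a+K\sum_ie_i<\nu t\}$. Rounding down maps this simplex into its own lattice points, so the volume is at most the number of monomials. Hence $P$ exists.

Suppose that the encoding of $f$ fits the input lists. The polynomial
\[
P\bigl(X,f(X),f(\omega X),\dots,f(\omega^{h-1}X)\bigr)
\]
has degree less than $\nu t$, and vanishes with multiplicity $\nu$ at $t$ distinct points. So it is zero.

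The polynomial $F(X)=X^{Q-1}-\omega$ is irreducible over $\F_Q$ (see~\cite{GR}), and $f(\omega X)\equiv f(X)^Q$ modulo $F$. Divide $P$ by the largest power of $F$ that divides it, and reduce modulo $F$. This gives a nonzero polynomial $\bar P(Y_1,\dots,Y_h)$ over the field $\F_Q[X]/(F)$. Its individual degrees are less than $\nu t\le Q$. Therefore $\bar P(Y,Y^Q,\dots,Y^{Q^{h-1}})$ is a nonzero polynomial of degree less than $Q^h$, and $f\bmod F$ is one of its roots. Distinct messages are distinct modulo $F$, since $K\le Q-1$. This proves the bound.

To find the codewords, solve for $P$, which has at most $Q^{h+1}$ coefficients. Then find the roots with Berlekamp's algorithm, which runs in deterministic polynomial time in characteristic two, and test each root against the input lists.
\end{proof}

\section{Lower bounds for short $\F_q$-linear codes}\label{sec:lower}

Finally, we show that Theorem~\ref{thm:main} cannot hold for codes that are linear over the whole alphabet.

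\begin{theorem}\label{thm:lower}
For every $n$ and every $\eta>0$ there is $B$ such that the following holds. Let $q=2^s$ and $1\le\ell\le q$, and let $\cC\subseteq\F_q^n$ be an $\F_q$-linear code of dimension $k$ over $\F_q$. Then
$L(\cC,\ell)\ge2^{-B}\ell^{k/(1+\eta)}$.
\end{theorem}

For example, fix $n$, let $q=\ell^2\to\infty$, and let the rate be at least $R^*=\frac12$. Every $\F_q$-linear code then has list size at least $q^{(1/4-o(1))n}$, whereas Theorem~\ref{thm:main} gives $q^{O(n^{1-c})}$. The reason is that a few commuting multipliers always have a nearly invariant set. The same idea is used for sums of dilates by Konyagin and {\L}aba~\cite{KL}.

\begin{proof}
Fix a generator matrix of $\cC$ over $\F_q$. Let $P_j\subseteq\F_q$ be the $\F_2$-span of all products of at most $j$ of its entries, including the empty product. Then $1\le\dim P_j\le(j+1)^{n^2}$. Choose $J=J(n,\eta)$ with $(1+\eta)^J>(J+1)^{n^2}$. Some $j<J$ must have $\dim P_{j+1}\le(1+\eta)\dim P_j$.

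Put $r=\floor{\log\ell/\dim P_{j+1}}$. We choose $b_1,\dots,b_r\in\F_q^*$ one at a time, so that the sum $V=\sum_ib_iP_j$ is direct. If $V'$ is the sum of fewer than $r$ such terms, then $|V'|\,|P_j|\le\ell\le q$. So at most $(|V'|-1)(|P_j|-1)<q-1$ elements $b\in\F_q^*$ have $bP_j\cap V'\ne\{0\}$, and the next choice is possible.

Every message in $V^k$ is encoded by a codeword whose symbols all lie in $\sum_ib_iP_{j+1}$, a set of size at most $\ell$. Hence $L(\cC,\ell)\ge|V|^k$. Since
\[
\dim V=r\dim P_j\ge\frac{\log\ell}{1+\eta}-J^{n^2},
\]
the theorem holds with $B=nJ^{n^2}$.
\end{proof}

\end{document}
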